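\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined,noend]{algorithm2e}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\O{\mathcal{O}}
\def\A{\mathcal{A}}
\def\Ber{\operatorname{Ber}}
\def\Var{\operatorname{Var}}
\def\ov{\operatorname{ov}}
\def\Plan{\operatorname{Plan}}
\def\poly{\operatorname{poly}}
\def\OPT{\mathit{OPT}}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}

\begin{document}

\title{Stochastic Bin Packing of Bernoulli Items: Offline and Random-Order Ratios Independent of the Overflow Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Packing Bernoulli Items Offline and in Random Order}
\institute{}
\maketitle

\begin{abstract}
A task that alternates between idling and using a fixed share of a machine can be modeled by a scaled Bernoulli variable.
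We pack independent items of this kind, of size at most $s_{\max}$, into unit bins that may each overflow with probability at most $\alpha$, a constant in $(0,\frac12]$.
When neither constraint is relaxed, the published approximation ratios grow without bound as $\alpha\to0$.
Let $r=\floor{1/s_{\max}}+1\ge2$.
Our offline algorithm, SSP, uses at most $(1+1/r+\epsilon)\OPT+2$ bins and runs in $\O(n\log n)$ time for fixed $\alpha$, $r$ and $\epsilon$.
A polynomial-time variant uses at most $2\,\OPT$ bins, which is the best absolute ratio unless $\mathrm{P}=\mathrm{NP}$.
An online variant, SSPC, has asymptotic ratio $1+1/r+\epsilon$ when the items arrive in random order.
For $s_{\max}\le\frac12$ we prove that no online algorithm beats $1+1/r$ in random order.
\end{abstract}

\section{Introduction}

Tasks that share a machine in a datacenter rarely peak together, so a scheduler can save machines by accepting a small risk of overload.
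Stochastic Bin Packing (SBP)~\cite{bursty,GI} describes this trade-off.
Items are independent random variables, and the load of each bin may exceed its capacity with probability at most $\alpha$.
The value of $\alpha$ comes from a service agreement, and, like~\cite{KR,LY}, we regard it as a constant.

We study scaled Bernoulli items: item $i$ takes size $s_i\le s_{\max}\le 1$ with probability $p_i$, and size $0$ otherwise.
Let $r=\floor{1/s_{\max}}+1$.
Kanas and Rzadca~\cite{KR} proved that their online algorithm RPAP uses at most $C\cdot\OPT+C_0$ bins, where $C$ is explicit and of order $\alpha^{-1/r}$, and $C_0$ also depends on $\alpha$.
The earlier algorithm of Kleinberg, Rabani and Tardos~\cite{bursty} has ratio $\O\bigl(\sqrt{\log\alpha^{-1}/\log\log\alpha^{-1}}\bigr)$.
Section~7 of~\cite{KR} points out that ratios independent of $\alpha$ are available for Poisson and normal items, but not for Bernoulli items.

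We obtain such ratios offline, and online for random arrival order.
The capacity and the overflow probability are respected exactly, and we compare with the optimum under the same constraints.

\medskip\noindent\textbf{Our contributions, for fixed $\alpha\in(0,\frac12]$, $s_{\max}$ and $\epsilon>0$:}
\begin{itemize}
\item We design Slack and Slot Packing (SSP), an offline algorithm that uses at most $(1+1/r+\epsilon)\OPT+2$ bins and takes $\O(n\log n)$ time (Theorem~\ref{th:main}).
\item We give an offline polynomial-time algorithm that uses at most $2\,\OPT$ bins (Theorem~\ref{th:two}). For rational $\alpha$, no smaller absolute ratio is possible unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{th:hard}).
\item We combine SSP with any deterministic online algorithm of asymptotic ratio $C$, such as RPAP. The resulting online algorithm, SSPC, has asymptotic ratio at most $1+1/r+\epsilon$ in random order and at most $C+4$ in every order (Theorem~\ref{th:online}).
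\item For $s_{\max}\le\frac12$, we prove a matching lower bound, so the optimal random-order ratio is exactly $1+1/r$. For $s_{\max}>\frac12$ it lies between $\frac43$ and $\frac32$ (Theorem~\ref{th:lower}).
\end{itemize}
The three examples evaluated in~\cite{KR} compare as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
$\alpha$ & $s_{\max}$ & RPAP (any order) & here (offline or random order)\\ \hline
$0.1$ & $0.25$ & $7.47$ & $1.2+\epsilon$\\
$0.01$ & $1$ & $29.52$ & $1.5+\epsilon$\\
$0.001$ & $1$ & $90.29$ & $1.5+\epsilon$
\end{tabular}
\end{center}

Two limitations should be kept in mind.
We do not improve the online ratio for adversarial order.
Also, the running times and the additive term of the random-order bound hide constants exponential in a polynomial of $r/(\alpha\epsilon)$.
The results are therefore theoretical, and we report no simulations.

\section{Related work}

Earlier guarantees for Bernoulli items that are independent of $\alpha$ relax a constraint.
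Kleinberg et al.~\cite{bursty} obtain ratio $\O(1/\epsilon)$ with capacity $1+\epsilon$, or with overflow probability $\alpha^{1-\epsilon}$.
Goel and Indyk~\cite{GI} give a quasi-polynomial scheme for a relaxed problem.
For arbitrary discrete distributions, Li and Yuan~\cite{LY} pack offline into $\OPT$ bins of capacity $1+\epsilon$ and overflow probability $\alpha+\epsilon$.
For constant $\alpha$ they deduce a packing into $3\,\OPT$ bins of capacity $1+\epsilon$ and overflow probability $\alpha$.
In the Bernoulli case, Theorem~\ref{th:two} lowers this $3$ to $2$ and removes the extra capacity.

For deterministic items, linear grouping~\cite{FL} gives an asymptotic approximation scheme.
Kenyon~\cite{Kenyon} initiated the study of random order.
Ayyadevara et al.~\cite{ADKS} reach ratio $1+\epsilon$ for i.i.d.\ inputs, and Darmasubramanian et al.~\cite{DJKS} reach ratio $1$ in random order.
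Both pack a sample offline and use the result as a blueprint for later items.
SSPC borrows this idea.
Theorem~\ref{th:lower} shows that ratio $1$ is impossible for Bernoulli items.

\medskip\noindent\textbf{Comparison with Kanas and Rzadca~\cite{KR}:}
We use their bound on the mean load of a bin (Lemma~\ref{lem:mean}).
As in~\cite{KR,bursty}, small items are handled through their means, and our treatment of rarely active items is a form of the Poisson approximation of~\cite{KR,LY}.
RPAP, however, keeps its groups of items in separate bins, whereas SSP mixes them.
To do so it rounds the probabilities and applies linear grouping to the sizes.

Rounding probabilities requires slack in the overflow probability.
Restructuring an optimal packing to gain slack before rounding is a known approach in vector packing~\cite{BEK}.
Our main new step is Lemma~\ref{lem:slack}, which obtains the slack by removing from each bin a negligible set and one more item.
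That item can be chosen so that repacking it costs only $1/r$ of a bin.

\section{Problem formulation and notation}

The input $I$ consists of $n\ge1$ independent items $X_i\sim\Ber(p_i,s_i)$, with $p_i\in(0,1]$ and $s_i\in(0,s_{\max}]$.
Item $i$ is \emph{active}, meaning $X_i=s_i$, with probability $p_i$; otherwise $X_i=0$.
For a collection $A$ of such variables we write
\[
X_A=\sum_{i\in A}X_i,\qquad \mu(A)=\E X_A,\qquad \ov(A)=\P(X_A>1),
\]
and call $\mu(A)$ the \emph{mean} of $A$.
The collection is \emph{viable} if $\ov(A)\le\alpha$, where $0<\alpha\le\frac12$.
We denote by $\OPT(A)$ the least number of viable bins that hold $A$, and put $\OPT=\OPT(I)$.
Throughout,
\[
r=\floor{1/s_{\max}}+1,\qquad q=\alpha^{1/r}.
\]
Thus $1/r<s_{\max}\le1/(r-1)$, and an overflow needs at least $r$ active items.

An online algorithm learns $(p_i,s_i)$ when item $i$ arrives and must place it at once and for good.
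In the \emph{random-order} model, $I$ is arbitrary and its order is a uniformly random permutation.
This includes parameters drawn i.i.d.\ from an unknown distribution.
Running times count arithmetic operations and comparisons, with $q$ precomputed.

\begin{lemma}[{\cite[Lemma 6]{KR}}]\label{lem:mean}
A viable collection of independent scaled Bernoulli variables with sizes at most $1$ has mean at most $\frac{1+\alpha}{1-\alpha}\le3$.
\end{lemma}

\section{Slack and Slot Packing Algorithm}\label{sec:algo}

SSP (Algorithm~\ref{algo}) first packs placeholders, called slots, and then puts the items into the slots.
Fix $\epsilon\in(0,\frac1{10}]$ and set
\[
\xi=\frac{\epsilon\alpha}{24r},\quad \eta=\frac{\alpha\xi}{40r},\quad \beta=\frac1{\ceil{30/\eta}},\quad \delta=\beta^5,\quad \kappa=\beta^6,\quad \theta=\beta^{36}.
\]

\noindent\textbf{Classes and slots.}
Each item has a \emph{class} and a \emph{volume} in $(0,1]$.
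A \emph{slot} is a scaled Bernoulli variable tagged with a class.
\begin{itemize}
\item \emph{Minor} items have $s\le\delta$. They form one class, and each has volume $ps/\beta$. A minor slot is $\Ber(1,\beta+\beta^2)$.
\item \emph{Rare} items have $s>\delta$ and $p\le\kappa^2$. They form one class, and each has volume $p/\kappa$. A rare slot is $\Ber(\kappa,t)$ with $t\in[\delta,1]$.
\item \emph{Standard} items have $s>\delta$ and $p>\kappa^2$. Each has volume $1$. Its class is the least $\hat p\ge p$ in $\{q\}\cup\{\kappa^3,2\kappa^3,\dots,1\}$. A slot of this class is $\Ber(\hat p,t)$ with $t\in[\delta,1]$.
\end{itemize}
There are $g\le2\beta^{-18}$ classes.
A \emph{top slot} has the largest size allowed in its class.
We write $v(A)$ for the total volume of a set $A$ of items.

\medskip\noindent\textbf{Patterns and plans.}
A \emph{pattern} is a multiset $S$ of slots, regarded as independent variables, that satisfies one of two conditions:
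\[
\ov(S)\le\alpha-\eta,\qquad\text{or}\qquad \ov(S)\le\alpha\ \text{ and all slots of $S$ are standard.}
\]
In particular, a single slot is a pattern.
A \emph{plan} $\Pi$ is a multiset of patterns, one per bin, and $|\Pi|$ is their number.

For a class $c$ and $t\ge0$, let $v_{c,t}(A)$ be the volume of the items of $A$ that have class $c$ and size greater than $t$.
Let $n_{c,t}(\Pi)$ be the number of slots of $\Pi$ that have class $c$ and size greater than $t$.
A plan, or any multiset of slots, \emph{covers $A$ with deficit $d$} if
\[
v_{c,t}(A)\le n_{c,t}(\Pi)+d\qquad\text{for all $c$ and $t$.}
\]
When $d=0$ we say that it \emph{covers} $A$.
A deficit $d$ can be removed with $g\ceil d$ more patterns, each a single top slot.

\medskip\noindent\textbf{Grids.}
A \emph{grid} is a finite set $G\subseteq[\delta,1]$ containing $\delta$ and $1$.
A plan is \emph{on $G$} if its rare and standard slots have sizes in $G$.
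The \emph{gap} of $G$ on $A$ is the largest volume of items of $A$ whose sizes lie strictly between two consecutive grid points.

To form the \emph{quantile grid} of $A$, sort the non-minor items by size.
Take $\delta$, $1$, and the sizes at which the cumulative volume first reaches $\theta v(A),2\theta v(A),\dots$
This grid has at most $1/\theta+2$ points and gap at most $\theta v(A)$.
We let $\Plan(A)$ be a smallest plan on this grid that covers $A$.

\medskip\noindent\textbf{The filling rule.}
A slot is \emph{free} while the items in it have total volume less than $1$.
An item of size $s$ goes to a smallest free slot of its class with size at least $s$.
If there is none, the item is \emph{rejected}.

\begin{algorithm}[tb]
compute the class and the volume of every item\;
$G:=$ the quantile grid of $I$\;
list all patterns on $G$\;
$\Pi:=$ a smallest plan on $G$ that covers $I$\;
open one bin for each pattern of $\Pi$\;
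\lForEach{item $i$}{place $i$ by the filling rule}
\caption{Slack and Slot Packing (SSP)}\label{algo}
\end{algorithm}

\section{Proof of Correctness}

We show that the filling rule keeps all bins viable, that it rejects nothing when the plan covers the input, and that the plan can be computed quickly.

\begin{lemma}\label{lem:viable}
The items that the filling rule places in a pattern form a viable bin.
\end{lemma}
\begin{proof}
For each slot, independently, we couple its contents with the slot variable.
The slot \emph{fails} if the load of its contents exceeds that variable.

A standard slot holds at most one item, whose size and probability are at most those of the slot.
We can couple them so that it never fails.

The probabilities of the items in a rare slot add up to at most $\kappa+\kappa^2$.
Hence two or more are active with probability at most $(\kappa+\kappa^2)^2/2\le\kappa^2$.
We can also make the slot active whenever one of its items is, except with probability at most $\kappa^2$.
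So it fails with probability at most $2\kappa^2$.

The load in a minor slot has mean at most $\beta+\delta\le\beta+\beta^2/2$ and variance at most $2\beta\delta$.
By Chebyshev's inequality, it fails with probability at most $8\beta\delta/\beta^4=8\beta^2$.

By Lemma~\ref{lem:mean}, a pattern has at most $3/(\kappa\delta)$ rare slots and $3/\beta$ minor slots.
Thus some slot fails with probability at most $6\beta+24\beta\le\eta$, and none fails if all slots are standard.
Under either condition on a pattern, the bin is viable.
\qed\end{proof}

\begin{lemma}\label{lem:reject}
If a plan $\Pi$ covers $A$ with deficit $d$, then, for any order of $A$, the filling rule rejects volume at most $d$ in each class.
\end{lemma}
\begin{proof}
Fix a class $c$.
Let $t$ be the largest size of a slot of this class that is free at the end, or $t=0$ if there is none.
Such a slot was free all along, so no item of size at most $t$ was rejected or put in a slot larger than $t$.
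Each slot larger than $t$ holds volume at least $1$.
The rejected volume is therefore at most $v_{c,t}(A)-n_{c,t}(\Pi)\le d$.
\qed\end{proof}

So a plan $\Pi$ that covers $A$ yields a viable packing of $A$ into at most $|\Pi|$ bins.
Also, every item has volume at most $\beta^{-17}ps$.
Together with Lemma~\ref{lem:mean}, these facts give
\begin{equation}\label{eq:volume}
\OPT(A)\le|\Plan(A)|\le v(A)+g,\qquad v(A)\le3\beta^{-17}\OPT(A).
\end{equation}

\begin{lemma}\label{lem:time}
SSP runs in time $\O(n\log n)+2^{\poly(r/(\alpha\epsilon))}$.
\end{lemma}
\begin{proof}
Note that $1/\beta=\poly(r/(\alpha\epsilon))$.
There are $\poly(1/\beta)$ kinds of slots on $G$.
Each has mean at least $\beta^{17}$, so a pattern has at most $3\beta^{-17}$ slots.
We can list all candidates and compute their overflow probabilities by enumeration in time $2^{\poly(1/\beta)}$.

It suffices to impose $n_{c,t}(\Pi)\ge\ceil{v_{c,t}(I)}$ for $t\in G\cup\{0\}$.
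With slack variables, this is an integer program with $\poly(1/\beta)$ equations, coefficients bounded by $\poly(1/\beta)$, and right-hand sides at most $n$.
Jansen and Rohwedder~\cite{JR} solve a program with $m$ equations, $N$ nonnegative integer variables, integer coefficients bounded by $D$ in absolute value and right-hand side $b$ in time $(2mD)^{\O(m)}\log(2+\|b\|_\infty)+\O(Nm)$.

The total time is $\O(n\log n)+n\poly(1/\beta)+2^{\poly(1/\beta)}\log(2+n)$, which is within the stated bound.
\qed\end{proof}

For fixed parameters, the overflow probability of a candidate pattern is one of finitely many constants.
Which one it is depends only on comparisons of sums of grid points and minor slot sizes with $1$.
So on rational inputs SSP is also polynomial in the bit model.

\section{Approximation Ratio}

Section~\ref{sec:slack} shows how to lower the overflow probability of a bin cheaply.
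Section~\ref{sec:ratio} uses this to turn an optimal packing into a plan.
Section~\ref{sec:absolute} derives the absolute ratio.

\subsection{Creating slack in a bin}\label{sec:slack}

We start by showing that a sum of items of size at most $s$ cannot put much probability on both sides of a window of length $s$ while avoiding the window.

\begin{lemma}\label{lem:window}
Suppose that $\mu(A)\le3$ and all sizes in $A$ are at most $s\in(0,1]$.
Let $u\in[0,1]$ and $a=\P(X_A>u)$. Then
\[
\P(u-s<X_A\le u)\ge\frac{s\,a(1-a)}5 .
\]
\end{lemma}
\begin{proof}
Let $W=(u-s,u]$ and $w=\P(X_A\in W)$.
Let $\phi$ equal $0$ on $(-\infty,u-s]$ and $1$ on $[u,\infty)$, and be linear in between.
With $Y_j=X_A-X_j$, the Efron--Stein inequality~\cite[Theorem~3.1]{BLM} reads
\[
\Var\phi(X_A)\le\sum_{j\in A}p_j(1-p_j)\,\E\bigl(\phi(Y_j+s_j)-\phi(Y_j)\bigr)^2 .
\]
The squared difference is at most $s_j/s$.
As $s_j\le s$, it vanishes unless $Y_j\in W$ or $Y_j+s_j\in W$.
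Moreover,
\[
(1-p_j)\P(Y_j\in W)\le w,\qquad p_js_j\P(Y_j+s_j\in W)=\E[X_j;\,X_A\in W].
\]
Summing over $j$,
\[
\Var\phi(X_A)\le\frac{\mu(A)\,w+\E[X_A;\,X_A\in W]}{s}\le\frac{4w}s .
\]
The variance is half the expected squared difference of two independent copies, so
\[
\Var\phi(X_A)\ge\P(X_A>u)\,\P(X_A\le u-s)=a(1-a-w).
\]
Hence $a(1-a)\le4w/s+w\le5w/s$.
\qed\end{proof}

Call an item \emph{cheap} if $s\le1/r$ or $p\le q$.
Any $r$ items of the first kind never overflow.
Any $r$ items of the second kind overflow only when all are active, which has probability at most $q^r=\alpha$.

For $\zeta\in(0,1]$, the \emph{$\zeta$-split} of a set $B$ is defined as follows.
List the cheap items of $B$ by non-increasing size, and remove the shortest initial segment with mean at least $\zeta$.
Its last item is the \emph{pivot}, and its other items are the \emph{dust}.
If there is no such segment, all cheap items are dust and there is no pivot.
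The rest of $B$ is the \emph{core}.
The dust always has mean less than $\zeta$.

\begin{lemma}\label{lem:slack}
If $B$ is viable, the core $K$ of its $\zeta$-split satisfies $\ov(K)\le\alpha-\dfrac{\alpha\zeta}{20r}$.
\end{lemma}
\begin{proof}
Let $H$ be the set of items of $B$ that are not cheap.
Any $r$ of them would overflow with probability greater than $q^r=\alpha$, so $|H|\le r-1$.
Their total size $h$ is thus at most $1$, and $\P(X_H=h)\ge q^{r-1}$.
If there is no pivot, then $K=H$ and $\ov(K)=0$.

Otherwise, let $i$ be any cheap item, and let $A$ consist of the cheap items after it in the list.
Every value $u$ of $1-X_H$ lies in $[1-h,1]$.
Since $B$ is viable,
\[
\P(X_A>u)\le\P(X_A>1-h)\le\frac{\alpha}{q^{r-1}}=q\le2^{-1/r}\le1-\frac1{2r}.
\]
Lemma~\ref{lem:window} now gives $\P(u-s_i<X_A\le u)\ge\frac{s_i}{10r}\P(X_A>u)$.
Given $1-X_H=u$, adding item $i$ to $H\cup A$ creates a new overflow exactly when $i$ is active and $u-s_i<X_A\le u$.
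Averaging over $u$,
\[
\ov(H\cup A\cup\{i\})\ge\Bigl(1+\frac{p_is_i}{10r}\Bigr)\ov(H\cup A).
\]
We apply this to each removed item in turn.
Their means add up to at least $\zeta$, so $\alpha\ge\ov(B)\ge(1+\frac{\zeta}{10r})\ov(K)$.
Finally, $1/(1+x)\le1-x/2$ for $x\in[0,1]$.
\qed\end{proof}

\subsection{Proof of the approximation ratio}\label{sec:ratio}

The next lemma is a converse to Lemma~\ref{lem:viable}: it replaces items by slots.

\begin{lemma}\label{lem:replace}
For every viable set $A$ there are multisets of slots $\hat A$ and $R$ that together cover $A$ and satisfy
\[
\ov(\hat A)\le\ov(A)+\eta,\qquad\mu(\hat A)\le2\mu(A),\qquad\mu(R)\le16\beta .
\]
\end{lemma}
\begin{proof}
We choose disjoint blocks of items and put one slot in $\hat A$ for each block.
The slot is coupled with its block, and an \emph{error} occurs if it exceeds the load of the block.
By Lemma~\ref{lem:mean}, the probabilities of the non-minor items add up to at most $3/\delta$.

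A standard item $\Ber(p,s)$ is a block of its own, with slot $\Ber(\hat p,s)$.
Since $\hat p-p\le\kappa^3\le\kappa p$, these errors have total probability at most $3\kappa/\delta=3\beta$.
There is no deficit.

Sort the rare items by non-increasing size, and close a block as soon as its volume reaches $1$.
This gives at most $3/(\kappa\delta)$ blocks, each of volume at most $1+\kappa$, and a remainder of volume less than $1$.
Give each block a rare slot whose size is the smallest size in the block.
Some item of the block is active with probability at least $1-e^{-\kappa}\ge\kappa-\kappa^2$, so these errors have total probability at most $3\beta$.
The rare items larger than $t$ consist of some number $b$ of whole blocks, whose slots are larger than $t$, and further items of total volume less than $1$.
The deficit is thus at most $\kappa b+1\le4/\delta$.
We put $4/\delta$ rare top slots in $R$; their mean is $4\beta$.

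Cut the minor items into blocks with mean in $[\beta+2\beta^2,\beta+3\beta^2]$ and a remainder with mean less than $\beta+2\beta^2$.
There are $b\le3/\beta$ blocks, and each gets a minor slot.
By Chebyshev's inequality, a block has load below $\beta+\beta^2$ with probability at most $2\beta\delta/\beta^4=2\beta^2$.
So these errors have total probability at most $6\beta$.
The minor items have volume at most $b(1+3\beta)+2\le b+11$.
We put $11$ minor slots in $R$; their mean is at most $12\beta$.

An error occurs with probability at most $12\beta\le\eta$, and each slot of $\hat A$ has at most twice the mean of its block.
\qed\end{proof}

We state the bound on plans for a general grid, because the online algorithm learns its grid from a part of the input.

\begin{lemma}\label{lem:plan}
If a grid $G$ has gap $\gamma\le2\theta v(I)$ on $I$, then $I$ is covered by a plan on $G$ with at most
\[
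U:=\Bigl(1+\frac1r+\epsilon\Bigr)\OPT+2-\frac1r
\]
patterns.
\end{lemma}
\begin{proof}
\emph{Replacing items by slots.}
Take the $\xi$-split of every bin of an optimal packing.
A minor or rare pivot has mean at most $\delta$, and we move it to the dust.
The dust $D$ of a bin then has mean at most $2\xi\le\alpha$, so it is viable by Markov's inequality.
By Lemma~\ref{lem:slack}, the core $K$ has $\ov(K)\le\alpha-2\eta$.

Apply Lemma~\ref{lem:replace} to $K$ and to $D$.
Then $\hat K$ is a pattern.
We call the slots of $\hat D$ and of the two multisets $R$ \emph{spare}.
Their mean is at most $4\xi+32\beta\le5\xi$ per bin.
A standard pivot $\Ber(p,s)$ becomes the \emph{pivot slot} $\Ber(\hat p,s)$.
It has $s\le1/r$ or $\hat p\le q$, because $q$ is one of the rounding values.
All these slots together cover $I$.

\emph{Moving to the grid.}
Round the size of every rare and standard slot down to $G$.
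Patterns remain patterns, and no mean increases.
Fix a non-minor class and $t<1$, and let $t'$ be the least grid point above $t$.
The slots now larger than $t$ are those whose original size was at least $t'$.
Their number is at least the volume of the items of the class with size at least $t'$.
The items of the class with sizes in $(t,t')$ have volume at most $\gamma$.

Hence the deficit is at most $\gamma$, and in a standard class it is an integer.
We remove it with further spare slots: $\floor\gamma$ top slots in each standard class, and $\ceil\gamma$ rare top slots.
By~\eqref{eq:volume} their mean is at most
\[
g\gamma+\kappa\le2\beta^{-18}\cdot2\beta^{36}\cdot3\beta^{-17}\OPT+\kappa\le13\beta\,\OPT\le\xi\,\OPT .
\]
All spare slots together have mean $m\le6\xi\,\OPT=\epsilon\alpha\,\OPT/(4r)$.

\emph{Packing the pivot slots and the spare slots.}
Suppose that $n_1$ pivot slots have size at most $1/r$.
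The other $n_2\le\OPT-n_1$ have probability at most $q$ and size at most $s_{\max}$.
Any $r$ or fewer pivot slots of the same kind form a pattern, since they are standard and overflow with probability at most $\alpha$.
We group them in this way, leaving one empty place among those of the first kind.
The number of patterns used is
\[
\ceil{\frac{n_1+1}r}+\ceil{\frac{n_2}r}\le\frac{\OPT}r+2-\frac1r .
\]

If $m\le\alpha/(2r)$, we put all spare slots in the empty place.
That bin overflows only if their load exceeds $1/r$, which has probability at most $rm\le\alpha/2\le\alpha-\eta$.

Otherwise $\epsilon\,\OPT>2$.
We use Next Fit to divide the spare slots into groups that have mean at most $\alpha/2$ or consist of one slot.
Each group is a pattern, and any two consecutive groups have total mean above $\alpha/2$.
So there are at most $4m/\alpha+1\le\epsilon\,\OPT/r+1\le\epsilon\,\OPT$ groups.

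In both cases, adding the $\OPT$ patterns $\hat K$ gives at most $U$ patterns.
\qed\end{proof}

\begin{theorem}\label{th:main}
For $\alpha\in(0,\frac12]$ and $\epsilon\in(0,\frac1{10}]$, the offline algorithm SSP finds a viable packing into
\[
M\le\Bigl(1+\frac1r+\epsilon\Bigr)\OPT+2-\frac1r
\]
bins, where $r=\floor{1/s_{\max}}+1$. It runs in time $\O(n\log n)+2^{\poly(r/(\alpha\epsilon))}$.
\end{theorem}
\begin{proof}
The quantile grid satisfies the hypothesis of Lemma~\ref{lem:plan}, so $|\Plan(I)|\le U$.
The other claims are Lemmas~\ref{lem:viable}, \ref{lem:reject} and~\ref{lem:time}.
\qed\end{proof}

\subsection{The absolute ratio}\label{sec:absolute}

\begin{theorem}\label{th:two}
For every fixed $\alpha\in(0,\frac12]$, a viable packing into at most $2\,\OPT$ bins can be found offline in time $\O(n^2)$.
\end{theorem}
\begin{proof}
Take $s_{\max}=1$, so $r=2$, and $\epsilon=\frac1{10}$.
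For $\OPT\ge2$, SSP uses at most $\floor{1.6\,\OPT+1.5}\le2\,\OPT$ bins.
It is therefore enough to run first a procedure that either finds a viable packing into two bins or shows that $\OPT\ge2$.

Compute the $\zeta$-split of $I$ for $\zeta=\alpha^2/2$.
Let $K$ be the core and $P=I\setminus K$.
The set $P$ is always viable.
If $\mu(P)\le\alpha$, this follows from Markov's inequality.
Otherwise there is a pivot with mean above $\alpha-\zeta\ge\alpha/2$, so every dust item has size above $\alpha/2$.
An overflow of $P$ needs an active dust item, which has probability at most $2\zeta/\alpha=\alpha$.

Next we estimate $\ov(K)$ by a rounded convolution, a simple additive analogue of the scheme in~\cite{LS}.
Let $N=\ceil{80n/\alpha^3}$ and start from the point mass at $0$.
For each item of $K$, convolve the current distribution with that item, and replace the resulting distribution function $F$ by $\floor{NF}/N$.
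At most $N$ atoms remain, so a step takes $\O(N)$ time on sorted lists.
Each replacement lowers the distribution function by at most $1/N$, and convolution preserves such one-sided bounds.
The final mass above $1$ is thus a number $e$ with $\ov(K)\le e\le\ov(K)+\alpha^3/80$.

If $e\le\alpha$, the bins $K$ and $P$ are viable.
If $e>\alpha$, then $\ov(K)>\alpha-\alpha^3/80$, so $I$ is not viable by Lemma~\ref{lem:slack}.
\qed\end{proof}

\section{Online packing in random order}

Let $\A$ be a deterministic online algorithm that always produces a viable packing into at most $C\cdot\OPT+C_0$ bins.
RPAP is one such algorithm~\cite[Theorem~1]{KR}.
SSP Combined (SSPC, Algorithm~\ref{algo:online}) makes a new plan whenever the volume seen so far has grown by a factor of about $1+\epsilon$.
It passes the rejected items to $\A$, and it does not need to know $n$.

\begin{algorithm}[tb]
$j:=0$; $L:=0$; the current plan is empty\;
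\ForEach{arriving item $i$}{
  place $i$ in the current plan by the filling rule\;
  \lIf{$i$ is rejected}{pass $i$ to $\A$, which uses its own bins}
  $J:=$ all items seen so far\;
  \If{$v(J)\ge T_j:=(1+\epsilon)^j/\epsilon$}{
    $\Pi_j:=\Plan(J)$\;
    $\Pi_j':=\floor{\epsilon x}$ copies of each pattern that occurs $x$ times in $\Pi_j$\;
    close the bins of the current plan and make it empty\;
    \If{$L+|\Pi_j'|\le2|\Pi_j|$\label{line:test}}{
      open $\Pi_j'$ as the current plan; $L:=L+|\Pi_j'|$\;
    }
    $j:=j+1$\;
  }
}
\caption{SSP Combined (SSPC)}\label{algo:online}
\end{algorithm}

In this section, hidden constants depend only on $\alpha$, $r$, $\epsilon$, $C$ and $C_0$.
Let $V=v(I)$ and $\Delta=V^{3/4}$.
In the two lemmas below, $V$ is larger than a suitable constant, so $V=\Theta(\OPT)$ by~\eqref{eq:volume}.
Call an order \emph{regular} if every prefix $J$ satisfies
\begin{equation}\label{eq:regular}
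\Bigl|v_{c,t}(J)-\frac{v(J)}V\,v_{c,t}(I)\Bigr|\le\Delta\qquad\text{for all $c$ and $t$.}
\end{equation}

\begin{lemma}\label{lem:regular}
A random order is regular with probability $1-e^{-\Omega(\sqrt V)}$.
\end{lemma}
\begin{proof}
Generate the order from independent uniform arrival times in $[0,1]$.
Fix $A\subseteq I$ and a time $\tau$.
The squared volumes add up to at most $V$.
By Hoeffding's inequality~\cite[Theorem~2.8]{BLM}, the volume of $A$ that has arrived by time $\tau$ differs from $\tau v(A)$ by more than $\Delta/4$ with probability at most $2e^{-\sqrt V/8}$.

Sort each class by non-increasing size.
Mark $\O(V)$ initial segments so that every initial segment lies between two marked ones whose volumes differ by at most $2$.
Take a union bound over the marked segments, the set $I$, and the times that are multiples of $1/\ceil V$.
By monotonicity, with the claimed probability the deviation is at most $\Delta/4+3\le\Delta/2$ for all initial segments and for $I$, at all times.

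If $J$ is the set of items that arrived by time $\tau$, then $|v_{c,t}(J)-\tau v_{c,t}(I)|\le\Delta/2$ and $|v(J)-\tau V|\le\Delta/2$.
These two bounds imply~\eqref{eq:regular}.
\qed\end{proof}

Let $J_j$ be the prefix from which $\Pi_j$ is computed, and let $f_j=v(J_j)/V$.
Volumes are at most $1$ and $T_{j+1}-T_j\ge1$, so $T_j\le v(J_j)<T_j+1$.
There are $\O(\log V)$ indices $j$.
Recall also that only $\O(1)$ different patterns exist on a quantile grid.

\begin{lemma}\label{lem:sample}
In a regular order, $f_j\OPT-\O(\Delta)\le|\Pi_j|\le f_jU+\O(\Delta)$ for every~$j$.
\end{lemma}
\begin{proof}
Replace each multiplicity $x$ in $\Pi_j$ by $\ceil{x/f_j}$.
By~\eqref{eq:regular}, the resulting plan covers $I$ with deficit $\Delta/f_j$.
Removing the deficit gives $\OPT\le|\Pi_j|/f_j+\O(\Delta/f_j)$, which is the lower bound.

If $v(J_j)<2g\Delta/\theta$, the upper bound follows from~\eqref{eq:volume}.
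Otherwise let $G$ be the quantile grid of $J_j$.
Within a class, the volume of the items with sizes in an open interval is a difference of two quantities $v_{c,t}$.
By~\eqref{eq:regular}, the gap of $G$ on $I$ is therefore at most
\[
\frac{\theta v(J_j)+2g\Delta}{f_j}\le2\theta V .
\]
Lemma~\ref{lem:plan} gives a plan on $G$ that covers $I$ with at most $U$ patterns.
Replace each of its multiplicities $x$ by $\ceil{f_jx}$.
The result covers $J_j$ with deficit $\Delta$.
Removing the deficit and using the minimality of $\Pi_j$ proves the upper bound.
\qed\end{proof}

\begin{theorem}\label{th:online}
Fix $\alpha\in(0,\frac12]$, $s_{\max}$ and $\epsilon\in(0,\frac1{10}]$.
SSPC is online and always produces a viable packing.
The number $M$ of its bins satisfies
\begin{align*}
M&\le(C+4)\OPT+C_0+4&&\text{in every order,}\\
\E M&\le\Bigl(1+\frac1r+3\epsilon\Bigr)\OPT+\O(1)&&\text{in random order.}
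\end{align*}
Apart from the calls to $\A$, its total running time is $\O(n\log^2n)$.
\end{theorem}
\begin{proof}
Viability follows from Lemma~\ref{lem:viable}.
The running time follows from Lemma~\ref{lem:time}, as $\O(\log n)$ plans are computed.
Theorem~\ref{th:main}, applied to $J_j$, gives $|\Pi_j|\le2\,\OPT+2$.
The test in line~\ref{line:test} thus ensures $L\le4\,\OPT+4$, and $\A$ uses at most $C\cdot\OPT+C_0$ bins.
This proves the first bound.
It also proves the second when $V$ is bounded by a constant.

Now let $V$ be large and the order regular.
Since $\sum_{i\le j}\epsilon T_i\le(1+\epsilon)T_j$, Lemma~\ref{lem:sample} gives
\begin{equation}\label{eq:planned}
\sum_{i\le j}|\Pi_i'|\le\sum_{i\le j}\epsilon|\Pi_i|\le(1+\epsilon)f_jU+\O(\Delta\log V).
\end{equation}
It remains to bound the rejected volume.
The prefix $J_0$ has volume $\O(1)$.
Let $E_j=J_{j+1}\setminus J_j$, or $E_j=I\setminus J_j$ for the last $j$.
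Then $v(E_j)\le\epsilon v(J_j)+1$.

Suppose that the test fails for $j$.
We have $(1+\epsilon)U\le1.76\,\OPT+3$, so~\eqref{eq:planned} and Lemma~\ref{lem:sample} give
\[
2f_j\OPT\le1.76f_j\OPT+\O(\Delta\log V).
\]
Hence $v(J_j)=f_jV=\O(\Delta\log V)$, and the same bound holds for $v(E_j)$.

Suppose that the test succeeds.
By~\eqref{eq:regular},
\[
v_{c,t}(E_j)\le\frac{v(E_j)}V\,v_{c,t}(I)+2\Delta\le\epsilon\,v_{c,t}(J_j)+3\Delta+1 ,
\]
whereas $n_{c,t}(\Pi_j')\ge\epsilon\,v_{c,t}(J_j)-\O(1)$.
By Lemma~\ref{lem:reject}, the rejected part of $E_j$ has volume $\O(\Delta)$.

In total, volume $\O(\Delta\log^2V)$ is rejected.
By~\eqref{eq:volume}, $\A$ packs it into $\O(\Delta\log^2V)$ bins.
Therefore
\[
M\le(1+\epsilon)U+\O(V^{3/4}\log^2V)\le\Bigl(1+\frac1r+3\epsilon\Bigr)\OPT+\O(1).
\]
By Lemma~\ref{lem:regular} and the first bound, irregular orders add only $\O(1)$ to $\E M$.
\qed\end{proof}

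Running SSPC with $\epsilon/3$ gives the ratio stated in the introduction.

\section{Lower bounds}

\subsection{The absolute ratio}

Computing an overflow probability is \#P-hard~\cite{bursty}.
The following reduction is in the same spirit, and works for each fixed $\alpha$.
It concerns instances with $\OPT=1$, so it says nothing about the asymptotic ratio.

\begin{theorem}\label{th:hard}
Fix a rational $\alpha\in(0,\frac12]$ and $s_{\max}\in(0,1]$.
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a viable packing into fewer than $2\,\OPT$ bins.
\end{theorem}
\begin{proof}
Let positive integers $a_1,\dots,a_m$ with sum $2S$, where $S$ is an integer, be an instance of \textsc{Partition}.
Take $r-1$ items $\Ber(1,\frac1r)$, the items $\Ber(\frac12,\frac{a_i}{2Sr})$, and one last item $\Ber(2\alpha,\frac{S+1}{2Sr})$.
All sizes are at most $1/r<s_{\max}$.

Let $Z$ be the sum of the $a_i$ whose items are active.
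A bin holding all items overflows exactly when the last item is active and $Z\ge S$.
As $Z$ is symmetric about $S$, this has probability $\alpha(1+\P(Z=S))$.
So $\OPT=1$ if and only if no subset of the $a_i$ adds up to $S$.
An algorithm as in the statement uses one bin exactly when $\OPT=1$, and would therefore decide \textsc{Partition}.
\qed\end{proof}

\subsection{The random-order ratio}

Let $s_{\max}\le\frac12$, so $r\ge3$.
We construct items such that $r+1$ of them share a bin only if their parameters satisfy exact equations.
An online algorithm has to bring two of these items together before it can tell that they belong together.

Let $p_0=\alpha^{1/(r+1)}$ and let $\sigma>0$ be small.
There are two kinds of items:
\begin{itemize}
\item a \emph{large} item with label $x\in[1,\frac32]$ is $\Ber(p_0e^{-2\sigma x},\frac1r+\sigma x)$;
\item a \emph{small} item with label $z\in[r-\frac34,r-\frac14]$ is $\Ber(p_0e^{\sigma z},\frac1r-\sigma z)$.
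\end{itemize}

\begin{lemma}\label{lem:gadget}
For small enough $\sigma$, a viable bin holds at most $r+1$ such items.
A set of $r+1$ items is viable if and only if it has exactly two small items, and the label of each equals the sum of the labels of the $r-1$ large items.
\end{lemma}
\begin{proof}
At $\sigma=0$, any $r$ items are all active with probability $p_0^r>\alpha$.
Among any $r+2$ items, at least $r+1$ are active with probability $\alpha(1+(r+1)(1-p_0))>\alpha$.
Choose $\sigma$ so small that both probabilities remain above $\alpha$ for all labels, all item probabilities are below $1$, and all sizes lie in $(\frac1{r+1},s_{\max}]$.

Then $r+2$ items are never viable.
Further, $r+1$ items are viable exactly when every $r$ of them have total size at most $1$ and the product of all their probabilities is at most $\alpha$.
The last condition says $\sum z\le2\sum x$, with sums over the small and the large labels respectively.

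If at most one item is small, then $r$ large items violate the size condition.
If at least three are small, then $\sum z>3(r-2)\ge2\sum x$.
So let two items be small, with labels $z$ and $z'$.
The size condition is then $\sum x\le\min(z,z')$, and the product condition is $z+z'\le2\sum x$.
They hold together exactly when $z=z'=\sum x$.
\qed\end{proof}

\begin{theorem}\label{th:lower}
Let $\alpha\in(0,\frac12]$ and $s_{\max}\le\frac12$.
Consider any online algorithm that always produces a viable packing; it may be randomized and may know $n$.
For every $N\ge2$ there is an instance with $\OPT=N$ on which, in random order,
\[
\E M\ge\Bigl(1+\frac1r\Bigr)N-\O(\log N).
\]
For $s_{\max}>\frac12$, the same bound holds with $\frac43$ in place of $1+\frac1r$.
\end{theorem}
\begin{proof}
Build $N$ independent \emph{groups}.
For each, draw $(x,y)$ uniformly from the hexagon
\[
\bigl\{(x,y)\in[1,\tfrac32]^2:\ \tfrac94\le x+y\le\tfrac{11}4\bigr\}
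\]
and put $z=x+y+r-3$.
The group consists of two large items with labels $x$ and $y$, two small items with label $z$, and $r-3$ large \emph{fillers} with label $1$.
Conditionally on any one of the three values $x,y,z$, each of the other two is uniform on an interval of length at least $\frac14$, so its density is at most $4$.

By Lemma~\ref{lem:gadget}, $\OPT=N$, and there are $n=(r+1)N$ items.
Call a bin \emph{full} if it holds $r+1$ items.
Almost surely, the $2N$ sampled labels satisfy no nontrivial affine relation with integer coefficients.
By the lemma, a full bin then consists of fillers and the four non-filler items of one group.

Fix the random bits of the algorithm.
After it places an item, we tell it which item of which group that was; this can only help it.
A group \emph{owns} a bin if the bin contains a non-filler item and all its non-filler items come from that group.
Call a step a \emph{hit} if both of the following hold:
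\begin{itemize}
\item exactly one of the values $x,y,z$ of the arriving item's group has been seen before, and the item shows a second one;
\item the item is placed in a bin owned by its group.
\end{itemize}
Every bin that ends up full accounts for a different hit.

Condition on the history before a step at which $m$ items remain.
The algorithm chooses a bin as a function of the kind and the label of the next item.
These range over two intervals of total length $1$.
Let $R_k$ be the part of that range which is sent to bins owned by group $k$.
The sets $R_k$ are disjoint.

Each remaining item is next with probability $1/m$, independently of the labels.
A group has at most two items of each kind that could produce a hit, and their labels have conditional density at most $4$.
The probability of a hit is therefore at most
\[
\sum_k\frac{2\cdot4\,|R_k|}{m}\le\frac8m .
\]

So the expected number of full bins is at most $8(1+\ln n)$.
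All other bins hold at most $r$ items, which gives $r\,\E M\ge n-8(1+\ln n)$.
This holds on average over the labels, and hence for some fixed choice of them.
For $s_{\max}>\frac12$, use the instances built for $s_{\max}=\frac12$.
\qed\end{proof}

\section{Conclusions}

For independent scaled Bernoulli items and any fixed $\alpha\le\frac12$, the approximation ratio need not depend on $\alpha$, even when both constraints are kept exactly.
Offline, SSP has asymptotic ratio at most $1+1/r+\epsilon$.
The absolute ratio $2$ is attainable in polynomial time, and for rational $\alpha$ it is optimal unless $\mathrm{P}=\mathrm{NP}$.
Online, SSPC achieves $1+1/r+\epsilon$ in random order, and the constant $1+1/r$ is optimal for $s_{\max}\le\frac12$.

We have not determined the random-order ratio for $s_{\max}>\frac12$, which lies in $[\frac43,\frac32]$, or the best offline asymptotic ratio.
It would also be useful to reduce the dependence of the running time on $1/\alpha$.

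\end{document}
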